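\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bpg}{\textsc{GbOG}}
\newcommand{\gt}{\textsc{GT}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\Ein}{L_{\mathrm{in}}}
\newcommand{\Eout}{L_{\mathrm{out}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Global Guarantees for Gradient Ascent on G\"odel Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neurosymbolic systems often try to satisfy a formula by following the gradient of a fuzzy relaxation. For G\"odel logic, Daniele and van Krieken showed that a gradient step is a local search move, and that a randomly perturbed interpretation satisfies a formula $\varphi$ with probability equal to its weighted model count $P(\varphi)$. Their results leave open whether the gradient steps raise this probability. We prove that they do, on every satisfiable $k$-CNF and with the update rule unchanged. From a random start with a large constant learning rate, gradient ascent on $n$ variables reaches a model within $n$ steps with probability at least $P(\varphi)^{1-1/k}$. For uniform weights the bound improves to $P(\varphi)^{1-\log_2(1+1/k)}$, which exceeds the corresponding bound for the Paturi--Pudl\'ak--Zane algorithm. The proof rests on an isoperimetric inequality for subcubes that contain exactly one model. We also give a guarantee for every learning rate, and show that for very large $k$ the worst-case success probability is exponentially larger than Sch\"oning's bound for random walk.
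\end{abstract}

\section{Introduction}

Gradient methods are the natural way to handle logical constraints inside a neural system, since the rest of the system is already trained by them. They come with few guarantees. A relaxed formula has many local optima, and it is usually unknown whether following its gradient is any better, in the worst case, than guessing assignments.

Daniele and van Krieken~\cite{DvK} identified G\"odel logic as a relaxation with an exact discrete meaning. They proved that Gradient-based Optimization on G\"odel logic (\bpg) moves one variable of one violated clause towards a sign change (their Theorems~1 and~2). They also introduced the G\"odel Trick (\gt), which perturbs the truth values with noise, and proved that a perturbed interpretation satisfies $\varphi$ with probability $P(\varphi)$, the Weighted Model Count (their Theorem~3). The first result concerns a single step, and the second a single sample. As they observe, the optimization can cycle, and they give no bound on its chance of success beyond that of the initial sample.

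We analyze whole runs. The algorithm draws one random interpretation, whose signs satisfy $\varphi$ with probability $P(\varphi)$, and then applies deterministic \bpg. Let $R(\varphi)$ be the probability that it reaches a model. For every satisfiable $k$-CNF on $n$ variables we obtain three results.
\begin{enumerate}
\item[(i)] For all weights and every learning rate, $R(\varphi)\ge P(\varphi)^{1-1/(ek)}$ (Theorem~\ref{th:any}).
\item[(ii)] If the learning rate exceeds twice the initial magnitudes, then $n$ steps give $R(\varphi)\ge P(\varphi)^{1-1/k}$ for all weights, and
\[
R(\varphi)\ \ge\ P(\varphi)^{\,1-\log_2(1+1/k)}
\]
for uniform weights (Theorem~\ref{th:main}). This is our main result. On a 3-CNF, $P(\varphi)^{-0.585}$ runs suffice on average, whereas sampling needs $P(\varphi)^{-1}$ draws. Small learning rates cannot achieve this exponent (Proposition~\ref{pr:upper}).
\item[(iii)] In the same regime, with uniform weights and $k$ and $n/k$ large, $R(\varphi)\ge 2^{-n}e^{(1+\delta)n/k}$ for a small absolute constant $\delta>0$ (Theorem~\ref{th:beyond}). Sch\"oning's bound for discrete local search has the constant $1+O(1/k)$ in place of $1+\delta$.
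\end{enumerate}

The gain comes from the magnitudes of the truth values, which the Boolean interpretation discards. They store one random order of the variables, shared by all clauses and all steps, and a large step lifts a flipped variable above every unflipped one.

\section{Background and notation}
\label{sec:background}

Throughout, $\varphi$ is a satisfiable CNF over $p_1,\dots,p_n$. Each clause has at most $k$ literals, on distinct variables, and $k\ge2$. We identify variables with their indices in $V=\{1,\dots,n\}$, and in set operations a clause stands for its set of variables. Assignments belong to $\{-1,1\}^n$, and $S$ is the set of models. For $X\subseteq V$, the assignment $y^X$ is $y$ with the coordinates in $X$ flipped.

Given $\bmu\in\mathbb R^n$, the literals $p_i$ and $\lnot p_i$ have values $\mu_i$ and $-\mu_i$. A clause takes the maximum value of its literals, and $\G(\varphi;\bmu)$ is the minimum over the clauses. \bpg{} with learning rate $\lambda>0$ iterates
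\[
\bmu\leftarrow\bmu+\lambda\nabla_{\bmu}\G(\varphi;\bmu).
\]
Its current assignment is the sign vector $s(\bmu)$. We stop when this is a model.

Fix weights $\pi_1,\dots,\pi_n\in(0,1)$. Write $\pi_i(1)=\pi_i$, $\pi_i(-1)=1-\pi_i$ and $\pi(\omega)=\prod_i\pi_i(\omega_i)$. The weighted model count is $P(\varphi)=\pi(S)$. The weights are \emph{uniform} if they all equal $1/2$.

\begin{definition}[Random start]
Draw $\omega\sim\pi$ and, independently, i.i.d.\ magnitudes $m_1,\dots,m_n$ from an atomless distribution on $(0,\infty)$. Start \bpg{} at $\mu_i=\omega_im_i$. Let $R(\varphi)$ be the probability that it reaches a model, and $R_t(\varphi)$ the probability that it does so within $t$ steps. The learning rate is \emph{large} if $m_i<\lambda/2$ almost surely.
\end{definition}

For example, $\bmu$ may be uniform in $(-1,1)^n$, with $\lambda=2$. The initial signs have the distribution produced by \gt{}, and Theorem~3 of~\cite{DvK} corresponds to $R_0(\varphi)=P(\varphi)$. For uniform weights, the whole starting vector is a \gt{} sample with zero unperturbed values and symmetric noise.

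\begin{definition}[Critical variables]
For $y\in S$, let $I(y)=\{b: y^{\{b\}}\notin S\}$. For each $b\in I(y)$, fix a clause violated by $y^{\{b\}}$, called the \emph{critical clause} of $b$. It contains $b$. The set of its other variables is $K_y(b)$, or $K(b)$ when $y$ is fixed.
\end{definition}

Thus $|K(b)|\le k-1$, and $y^X$ violates the critical clause of $b$ whenever $b\in X$ and $K(b)\cap X=\emptyset$. Also, every clause violated by $y^X$ meets $X$, because $y$ satisfies it.

\section{Related Work}

Van Krieken, Acar and van Harmelen~\cite{vKAH} studied the derivatives of fuzzy operators, including the sparsity of G\"odel gradients. The work closest to ours is~\cite{DvK}, whose construction is also used by Bizzaro and Daniele~\cite{BD}. On the probabilistic side, Maene, Derkinderen and De Raedt~\cite{MDD} identify the $1/P(\varphi)$ cost of sampling a model as an obstacle to learning.

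Other continuous SAT solvers optimize multilinear objectives~\cite{KSVZ}. Karalias, Peltonen, Kostin and Jegelka~\cite{KPKJ} recently gave sufficient conditions for projected gradient descent on such an objective to converge, and a polynomial restart bound for a class of dense coloring instances. Their guarantees need structural assumptions, while ours hold for every satisfiable $k$-CNF.

Our points of comparison are discrete algorithms. Sch\"oning's random walk~\cite{Sch} succeeds with probability at least $(k/(2k-2))^n$, up to a polynomial factor. Dantsin et al.~\cite{Dan} obtain the running time $(2k/(k+1))^n$ by searching Hamming balls, at a cost of a factor $k$ per wrong variable. Proposition~\ref{pr:visible} shows that the same cost suffices for \bpg{}, although its choices of clause and variable are neither independent nor uniform.

Paturi, Pudl\'ak and Zane (PPZ)~\cite{PPZ} introduced the analysis of critical clauses under a random order. Calabro, Impagliazzo, Kabanets and Paturi~\cite{CIKP} combined it with edge isoperimetry to show that PPZ succeeds with probability at least $(|S|/2^n)^{1-1/k}$. The counting in Theorem~\ref{th:any} is a weighted form of their argument. Theorem~\ref{th:main} reaches a smaller exponent through a different inequality.

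Sch\"oning's bound has been improved by adapting the starting points to the formula~\cite{HSSW,Liu}, and the walk has been combined with the PPSZ algorithm~\cite{PPSZ} by Iwama and Tamaki~\cite{IT}. Theorem~\ref{th:beyond} also combines local search with forced variables, but within a single run. It analyzes a random order under a tilted distribution, an idea used for PPSZ by Scheder~\cite{Sche}. We know of no earlier improvement of Sch\"oning's leading constant for a search that starts from a uniform assignment and only flips variables of violated clauses.

We do not claim a fastest algorithm for $k$-SAT. The bound for PPSZ has the constant $(\pi^2/6)\ln2\approx1.14$ in the units of (iii), and a recent preprint announces a refutation of the Exponential Time Hypothesis~\cite{ETH}. Our subject is what plain gradient ascent achieves.

\section{Gradient ascent with any learning rate}

Almost surely, none of the numbers $m_i$ and $m_i\pm m_j$, for $i\ne j$, is an integer multiple of $\lambda$. Since coordinates move by $\pm\lambda$, every iterate then has nonzero coordinates with distinct magnitudes. We assume this from now on. The first lemma makes the one-step result of~\cite{DvK} explicit.

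\begin{lemma}
\label{le:step}
Define the \emph{height} of a clause $c$ as $\min_{i\in c}|\mu_i|$. Suppose $s(\bmu)\notin S$, and let $b$ be the variable for which $|\mu_b|$ is the largest height of a violated clause. Then the step replaces $\mu_b$ by $\mu_b-\lambda s(\mu_b)$ and changes nothing else.
\end{lemma}

\begin{proof}
A satisfied clause has positive value, and the value of a violated clause is minus its height. Hence $\G(\varphi;\cdot)$ coincides with the function $-|\mu_b|$ in a neighborhood of $\bmu$.
\end{proof}

We call $b$ the \emph{active} variable.

\begin{theorem}
\label{th:any}
Let $\alpha=\frac1k(1-\frac1k)^{k-1}\ge\frac1{ek}$. For all weights and every $\lambda>0$,
\[
R(\varphi)\ge P(\varphi)^{1-\alpha}.
\]
The bound still holds if the run is limited to $\sum_i\lceil m_i/\lambda\rceil$ steps.
\end{theorem}

\begin{proof}
Choose $h$ with $\Pr(m_i<h)=1/k$, and let $J=\{i:m_i<h\}$. For a model $y$, put
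\[
A(y)=\{b\in I(y)\cap J:\ K_y(b)\cap J=\emptyset\}.
\]
Each $b\in I(y)$ belongs to $A(y)$ with probability at least $\alpha$.

\paragraph{Convergence:} Suppose $\omega=y^X$ with $X\subseteq A(y)$. We maintain the following invariant: the assignment is $y^{X'}$ for some $X'\subseteq X$, the magnitudes in $X'$ are below $h$, and no coordinate outside $X$ has moved.

If $X'\neq\emptyset$, let $b\in X'$ have the largest current magnitude. Every violated clause meets $X'$, so its height is at most $|\mu_b|$. The critical clause of $b$ is violated, and its other variables have magnitudes at least $h$. So $b$ is active. It either flips and leaves $X'$, or loses $\lambda$ in magnitude. The invariant is preserved, and the first model reached is $y$, within $\sum_{i\in X}\lceil m_i/\lambda\rceil$ steps.

\paragraph{Counting:} The events that $\omega$ agrees with $y$ outside $A(y)$ are therefore disjoint for different models $y$. Summing their probabilities and applying Jensen's inequality gives
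\begin{align}
R(\varphi)&\ge\sum_{y\in S}\pi(y)\,\E\prod_{b\in A(y)}\frac1{\pi_b(y_b)}\notag\\
&\ge P(\varphi)\exp\Big(\frac{\alpha}{P(\varphi)}\sum_{y\in S}\pi(y)\sum_{b\in I(y)}\ln\frac1{\pi_b(y_b)}\Big).\label{eq:jensen}
\end{align}
For $f\ge0$, let $\mathrm{Ent}(f)=\E[f\ln f]-\E f\ln\E f$. Under a product measure, $\mathrm{Ent}(f)\le\sum_i\E\,\mathrm{Ent}_i(f)$, where $\mathrm{Ent}_i$ averages over coordinate $i$ only~\cite[Chapter~4]{BLM}. For $f=\mathbf 1_S$, the left side is $P(\varphi)\ln(1/P(\varphi))$. On the right side, only cube edges with exactly one endpoint in $S$ contribute, and their total is the double sum in~\eqref{eq:jensen}. Substituting proves the theorem.
\end{proof}

\section{Large learning rates as ordered local search}

Now let $\lambda$ be large. When a variable $b$ is active for the first time, it flips, and its magnitude becomes $\lambda-m_b>\lambda/2$. We then call it \emph{raised}. It is larger in magnitude than every variable that has not moved.

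Let $F$ be the distribution function of the magnitudes, and put $u_i=-\ln(1-F(m_i))$. The $u_i$ are independent exponential variables of rate one, and almost surely they have the same order as the $m_i$.

The next definition describes how the run would go if only the wrong variables could be active. Its purpose is to fix a sequence of clauses without looking at the magnitudes of the other variables.

\begin{definition}[Reference run]
Fix $y\in S$ and $W\subseteq V$, and set $W_1=W$. At stage $j$, stop if $y^{W_j}$ is a model. Otherwise, among the clauses violated by $y^{W_j}$, let $c_j$ be the first one that maximizes $\min_{i\in c\cap W_j}u_i$. Let $b_j$ attain this minimum, and set
\[
C(b_j)=c_j\setminus W,\qquad W_{j+1}=W_j\setminus\{b_j\}.
\]
For a variable $b\in W$ that is never removed, set $C(b)=\emptyset$.
\end{definition}

The sets $C(b)$ have at most $k-1$ elements. They depend only on $y$, $W$ and $u_W=(u_b)_{b\in W}$.

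\begin{definition}[Guarded pairs and forced variables]
The pair $(W,u)$ is \emph{guarded} if $u_a>u_b$ for all $b\in W$ and $a\in C(b)$. A variable $b\in I(y)$ is \emph{forced} for $(W,u)$ if $K(b)\cap W=\emptyset$ and $u_a>u_b$ for all $a\in K(b)$.
\end{definition}

\begin{lemma}
\label{le:run}
Let $(W,u)$ be guarded, and let $A\subseteq V\setminus W$ consist of forced variables. If $\omega=y^{W\cup A}$, then \bpg{} stops within $n$ steps, at the same model as the reference run.
\end{lemma}

\begin{proof}
We show by induction that the assignment is always $y^{W_j\cup A'}$ for some stage $j$ and some $A'\subseteq A$, that the variables in $(W\setminus W_j)\cup(A\setminus A')$ are raised, and that no other variable has moved. This holds initially.

Consider the set $A'\cup\{b_j\}$, omitting $b_j$ if the reference run stops at stage $j$. If the set is empty, we are at the required model. Otherwise let $b$ be its element of largest initial magnitude. We claim that $b$ is active.

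\paragraph{No violated clause is higher than $m_b$:} A violated clause that meets $A'$ has height at most $m_b$. A violated clause that misses $A'$ is also violated by $y^{W_j}$. In that case $b_j$ exists, and by the choice of $c_j$ the clause has height at most $m_{b_j}\le m_b$.

\paragraph{Case $b\in A'$:} The set $K(b)$ misses $W$. Its variables have initial magnitudes above $m_b$, so it also misses $A'$. Each of these variables is raised or has not moved. Hence the critical clause of $b$ is violated and has height $m_b$.

\paragraph{Case $b=b_j$:} The variables of $c_j$ in $W_j$ have magnitude at least $m_b$, and those in $W\setminus W_j$ are raised. The remaining ones form $C(b)$. Since $(W,u)$ is guarded, they have initial magnitudes above $m_b$. So they lie outside $A'$, and their current magnitudes exceed $m_b$. Hence $c_j$ is violated and has height $m_b$.

\medskip
In both cases Lemma~\ref{le:step} shows that $b$ flips and is raised, which completes the induction. No variable is flipped twice, so there are at most $n$ steps.
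\end{proof}

In this section we only need $A=\emptyset$. Write $d(\omega,y)$ for the Hamming distance and $[\omega,y]$ for the smallest subcube containing $\omega$ and $y$.

\begin{definition}[Visible points]
Let $T\subseteq\{-1,1\}^n$. A point $y\in T$ is \emph{visible} from $\omega$ if $[\omega,y]\cap T=\{y\}$. Let $N_T(\omega)$ be the set of such points. For $0<z\le1$, put
\[
\Phi_z(T)=\sum_{\omega}\pi(\omega)\sum_{y\in N_T(\omega)}z^{d(\omega,y)}.
\]
\end{definition}

\begin{proposition}
\label{pr:visible}
If the learning rate is large, then $R_n(\varphi)\ge\Phi_{1/k}(S)$.
\end{proposition}

\begin{proof}
Fix $\omega$ and $y\in N_S(\omega)$, and write $\omega=y^W$. The reference run stays in $[\omega,y]$, so it stops at $y$. Conditional on $u_W$, the pair $(W,u)$ is guarded with probability
\[
\prod_{a\notin W}\exp\Big(-\max_{b\in W:\,a\in C(b)}u_b\Big)\ \ge\ \prod_{b\in W}e^{-(k-1)u_b},
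\]
where an empty maximum is zero. Since $\E e^{-(k-1)u_b}=1/k$, Lemma~\ref{le:run} shows that the run from $\omega$ stops at $y$ within $n$ steps with probability at least $k^{-d(\omega,y)}$. These events are disjoint for different $y$. Sum over $y$ and average over $\omega$.
\end{proof}

\section{From visible models to weighted model counting}

Proposition~\ref{pr:visible} counts all the models visible from the start, however distant they are. This allows a bound in terms of the weighted model count alone.

\begin{proposition}
\label{pr:iso}
Let $0<z\le1$ and $0<\gamma\le1$. Suppose that $p^\gamma\le p+(1-p)z$ for every $p\in\{\pi_i,1-\pi_i: i\in V\}$. Then every $T\subseteq\{-1,1\}^n$ satisfies
\[
\Phi_z(T)\ge\pi(T)^\gamma .
\]
\end{proposition}

\begin{proof}
We use induction on $n$. Both sides vanish if $T$ is empty, so assume it is not.

\paragraph{Base Case:} For $n=0$, both sides equal $1$.

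\paragraph{Inductive Step:} Split the cube into two layers by the last coordinate. Number them $0$ and $1$ so that the sections $T_0,T_1\subseteq\{-1,1\}^{n-1}$ of $T$ have measures $t_0\ge t_1$. Let $p$ and $q=1-p$ be the probabilities of layers $0$ and $1$, and let $U=T_0\cup T_1$.

Pairs $(\omega,y)$ within a single layer contribute $p\Phi_z(T_0)+q\Phi_z(T_1)$ to $\Phi_z(T)$. To count pairs in different layers, take $\omega'\in\{-1,1\}^{n-1}$ and $y'\in N_U(\omega')$. If $y'\in T_1$, then $y'\in N_{T_1}(\omega')$. If $y'\notin T_1$, let $\omega$ be the copy of $\omega'$ in layer $1$ and $y$ the copy of $y'$ in layer $0$. Every point of $T\cap[\omega,y]$ projects to $y'$, and the only copy of $y'$ in $T$ is $y$. So $y\in N_T(\omega)$, and $d(\omega,y)=d(\omega',y')+1$. These pairs contribute at least $qz(\Phi_z(U)-\Phi_z(T_1))$. Therefore
\begin{align}
\Phi_z(T)&\ge p\,\Phi_z(T_0)+qz\,\Phi_z(U)+q(1-z)\,\Phi_z(T_1)\notag\\
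&\ge(p+qz)\,t_0^\gamma+q(1-z)\,t_1^\gamma\label{eq:ind}\\
&\ge p^\gamma t_0^\gamma+(1-p^\gamma)\,t_1^\gamma.\label{eq:shift}
\end{align}
Line~\eqref{eq:ind} uses the inductive hypothesis and $U\supseteq T_0$. Line~\eqref{eq:shift} holds because the coefficients in~\eqref{eq:ind} sum to one, $p+qz\ge p^\gamma$, and $t_0\ge t_1$.

The function $g(v)=(p+qv^{1/\gamma})^\gamma$ is convex on $[0,1]$, since it is a weighted $\ell^{1/\gamma}$ norm of $(1,v)$. Hence $g(v)\le p^\gamma+(1-p^\gamma)v$. Taking $v=(t_1/t_0)^\gamma$ and multiplying by $t_0^\gamma$ shows that~\eqref{eq:shift} is at least $(pt_0+qt_1)^\gamma=\pi(T)^\gamma$.
\end{proof}

For uniform weights we may take $\gamma=1-\log_2(1+z)$ when $z<1$, and then subcubes give equality. Comparing first-order terms as $z\to0$ recovers the edge-isoperimetric inequality of the cube~\cite{Har}.

\begin{theorem}
\label{th:main}
Let $\varphi$ be a satisfiable $k$-CNF and let the learning rate be large. Then
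\[
R_n(\varphi)\ge P(\varphi)^{\gamma},\qquad
\gamma=\max_{p\in\{\pi_i,\,1-\pi_i\,:\,i\in V\}}\frac{\ln\big(p+(1-p)/k\big)}{\ln p}.
\]
For all weights, $\gamma<1-1/k$. For uniform weights, $\gamma=1-\log_2(1+1/k)$.
\end{theorem}

\begin{proof}
For $0<p<1$, strict concavity gives $p^{1-1/k}<p+(1-p)/k<1$. Thus $0<\gamma<1-1/k$. By its definition, $\gamma$ satisfies the hypothesis of Proposition~\ref{pr:iso} with $z=1/k$. Combine that proposition with Proposition~\ref{pr:visible}. Setting $p=1/2$ gives the last claim.
\end{proof}

\begin{corollary}
If it is restarted every $n$ steps, \bpg{} with a large learning rate finds a model after at most $nP(\varphi)^{-\gamma}$ gradient steps in expectation. For uniform weights this is at most $n\,(2k/(k+1))^n$.
\end{corollary}

\begin{proof}
The number of runs is geometric. For uniform weights, $P(\varphi)\ge2^{-n}$.
\end{proof}

\subsection{The choice of the learning rate}

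The next example limits how much the exponents can be improved. It also shows that Theorem~\ref{th:main} needs a condition on $\lambda$.

\begin{proposition}
\label{pr:upper}
Let $k$ divide $n$ and let the weights be uniform. There is a $k$-CNF $\varphi$ with one model such that
\begin{enumerate}
\item[(a)] $R(\varphi)\le P(\varphi)^{1-1/k}$ if $m_i>\lambda$ almost surely;
\item[(b)] $R(\varphi)\le P(\varphi)^{1-\log_2(k+1)/k}$ if the learning rate is large.
\end{enumerate}
\end{proposition}

\begin{proof}
Divide the variables into blocks of size $k$. On each block, take the $2^k-1$ clauses of length $k$ that have a positive literal. The only model is all true. Whenever a block is updated, its variable of least magnitude moves.

In case (a), this variable either shrinks or flips to a magnitude below $\lambda$, so it remains the least. The block can be solved only if its other $k-1$ variables start true, which has probability $2/2^k$.

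In case (b), the variables of an unsolved block flip in increasing order of initial magnitude. Once all are raised, the last one flipped has the least magnitude, and only it moves from then on. Given the magnitudes, at most $k+1$ initial assignments of the block lead to its solution.

The blocks start independently, so $R(\varphi)$ is at most $(2/2^k)^{n/k}$ in case (a) and $((k+1)/2^k)^{n/k}$ in case (b).
\end{proof}

Together with Theorem~\ref{th:any}, this shows that the best exponent for small learning rates is $1-\Theta(1/k)$. Since $\log_2(1+1/k)>1/k$, large learning rates are exponentially better in the worst case.

\subsection{The choice of the noise distribution}

The hypotheses of Lemma~\ref{le:run} involve only $\omega$ and the order of the magnitudes. Both are independent of the sorted list of magnitudes. This gives two extensions of Theorem~\ref{th:main}.

\begin{remark}[Unbounded noise]
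For any atomless distribution of magnitudes, the bound holds with the extra factor $\Pr(\max_im_i<\lambda/2)$. For a standard logistic start and $\lambda=2\ln(4n)$, this factor is at least $1/2$.
\end{remark}

\begin{remark}[Fresh noise at every step]
Let the $m_i$ be uniform on $(0,1)$, let $\lambda=3$, and run \gt{} with noise bounded in absolute value by $1/(4n^2)$. By a union bound, with probability at least $1/2$ the numbers $0,m_1,\dots,m_n$ are pairwise more than $1/(2n^2)$ apart. The noise then changes no sign and no comparison used in Lemma~\ref{le:run}. So this instance of \gt{} succeeds within $n$ steps with probability at least $P(\varphi)^\gamma/2$.
\end{remark}

\section{Comparison with Sch\"oning's random walk}

For uniform weights and a unique model, Theorem~\ref{th:main} gives $2^{-n}(1+1/k)^n$. Sch\"oning's bound is $2^{-n}(1+1/(k-1))^n$. Both have the form $2^{-n}e^{(1+O(1/k))n/k}$. We now use the set $A$ in Lemma~\ref{le:run} to improve the leading constant.

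The idea is that the guard conditions already require many variables to have large magnitudes. A variable whose critical clause contains many of them is more likely to be forced, and its initial sign may then be chosen freely. If critical clauses avoid these variables, they concentrate on a small set, and a simpler argument applies.

\begin{theorem}
\label{th:beyond}
Let $k\ge200$ and $n\ge10^6k$. For uniform weights and a large learning rate, every satisfiable $k$-CNF satisfies
\[
R_n(\varphi)\ \ge\ \Big(\frac{k+1}{2k}\Big)^n e^{\delta_0n/k},\qquad\delta_0=10^{-15}.
\]
\end{theorem}

\begin{proof}
Put $Z=2^nR_n(\varphi)$ and $\varepsilon=10^{-5}$. We must prove $Z\ge(1+1/k)^ne^{\varepsilon^3n/k}$. In particular, $Z\ge e^{1.09n/k}$ is sufficient.

\paragraph{Choice of a model:} Since $Z\ge|S|$, we may assume $|S|\le e^{2n/k}$. Repeatedly split $S$ on a coordinate that is not constant, keeping the smaller part. After at most $\log_2|S|$ splits, one model $y$ remains. Every variable not used in a split is critical for $y$, as otherwise a neighbor of $y$ would also remain. Fix this $y$ and write $I=I(y)$. Then $|I|\ge(1-3/k)n\ge0.985n$.

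\paragraph{Concentrated critical clauses:} For $H\subseteq V$, call $b\in I$ \emph{$H$-light} if $|K(b)\setminus H|<k/20$. Suppose that for some $H$ with $|H|\le n/25$ there are at least $n/4$ such variables outside $H$.

Lemma~\ref{le:run} with $W=\emptyset$ gives $Z\ge\E\,2^{f}$, where $f$ is the number of forced variables. Condition on the event that $u_a>16/k$ for all $a\in H$, which has probability at least $e^{-0.64n/k}$. As $1+k/20\le k/16$, an $H$-light variable outside $H$ is then forced with probability at least
\[
\int_0^{16/k}e^{-kv/16}\,dv=\frac{16}{k}(1-e^{-1})\ge\frac{10}k.
\]
Jensen's inequality gives $\ln Z\ge(2.5\ln2-0.64)n/k\ge1.09n/k$, and we are done. So we may assume:
\begin{equation}
\label{eq:spread}
\text{if $|H|\le0.04n$, then at most $0.29n$ variables are $H$-light.}
\end{equation}

\paragraph{A tilted distribution:} We define a distribution $Q$ on pairs $(W,u)$. Put each variable in $W$ independently with probability $1/(k+1)$. For $b\in W$, draw independent exponential variables $u_b$ of rate $k$. This determines the sets $C(b)$.

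List $W$ as $w_1,\dots,w_r$ in decreasing order of $u$. List $V\setminus W$ by writing first the elements of $C(w_1)$, then the new elements of $C(w_2)$, and so on, and finally all remaining elements. Cut this list into consecutive groups of $k-1$ elements, the last possibly shorter. For $a$ in group $j$, set $\kappa_a=u_{w_j}$ if $j\le r$, and $\kappa_a=0$ otherwise. The set $C(w_j)$ lies in the first $j$ groups, so
\begin{equation}
\label{eq:floor}
\kappa_a\ge u_b\ \text{ for }a\in C(b),\qquad\sum_{a\notin W}\kappa_a\le(k-1)\sum_{b\in W}u_b.
\end{equation}
For $v>0$, let $Y_v=|\{b\in W:u_b>v\}|$. It is binomial with parameters $n$ and $e^{-kv}/(k+1)$, and
\begin{equation}
\label{eq:profile}
|\{a\notin W:\kappa_a>v\}|=\min\{n-|W|,\ (k-1)Y_v\}.
\end{equation}

Finally, for $a\notin W$, let $u_a-\kappa_a$ be independent exponential variables of rate one. With respect to counting measure on $W$ and the original law of $u$, the density of $Q$ is
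\[
\Big(\frac k{k+1}\Big)^n\prod_{b\in W}e^{-(k-1)u_b}\prod_{a\notin W}e^{\kappa_a}\mathbf 1(u_a>\kappa_a).
\]
By~\eqref{eq:floor}, this is at most $(k/(k+1))^n\,\mathbf 1\big((W,u)\text{ is guarded}\big)$.

\paragraph{Counting each start at most once:} Define $\sigma$ by $e^{-k\sigma}=\varepsilon$. Call $b$ \emph{eligible} for $(W,u)$ if it is forced and $u_b>\sigma$. Let $\Ein$ and $\Eout$ be the numbers of eligible variables inside and outside $W$.

Fix $u$ and $X\subseteq V$. Partition $X$ randomly into $W$ and $A$, processing its elements in decreasing order of $u$. An eligible variable goes to $A$ with probability $\varepsilon$ and to $W$ otherwise. Every other variable goes to $W$. This is well defined: $b$ can be eligible only if $u_a>u_b$ for all $a\in K(b)$, and then $K(b)\cap W$ is known when $b$ is processed.

The possible outcomes are the partitions in which $A$ consists of variables eligible for $(W,u)$. Each has probability $\varepsilon^{|A|}(1-\varepsilon)^{\Ein}$. If any outcome has $(W,u)$ guarded, the run from $y^X$ succeeds within $n$ steps, by Lemma~\ref{le:run}. The indicator of this success is therefore at least the total probability of the guarded outcomes. Summing over $X$ and averaging over $u$ gives
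\begin{align*}
Z&\ge\E\sum_{W}\mathbf 1\big((W,u)\text{ is guarded}\big)(1+\varepsilon)^{\Eout}(1-\varepsilon)^{\Ein}\\
&\ge(1+1/k)^n\,\E_Q\big[(1+\varepsilon)^{\Eout}(1-\varepsilon)^{\Ein}\big].
\end{align*}
By Jensen's inequality,
\begin{equation}
\label{eq:gain}
\ln\frac{Z}{(1+1/k)^n}\ \ge\ \ln(1+\varepsilon)\,\E_Q\Eout+\ln(1-\varepsilon)\,\E_Q\Ein.
\end{equation}
All remaining probabilities and expectations are taken under $Q$.

\paragraph{Eligible variables inside $W$:} Let $B=\{b\in I\setminus W:K(b)\cap W=\emptyset\}$ and $\beta=\E|B|$. Then
\[
\beta\ge|I|\Big(\frac k{k+1}\Big)^k\ge\frac{|I|}e\ge0.36n.
\]
A variable counted by $\Ein$ has $b\in I\cap W$, $u_b>\sigma$ and $K(b)\cap W=\emptyset$. Since $\Pr(b\in W)=\Pr(b\notin W)/k$, independence gives
\begin{equation}
\label{eq:in}
\E\Ein\le\varepsilon\beta/k.
\end{equation}

\paragraph{Eligible variables outside $W$:} Let $B'=\{b\in B:\kappa_b\le\sigma\}$. By~\eqref{eq:profile}, $\E|B'|\ge\beta-\varepsilon n$. Conditional on $(W,u_W)$, a variable $b\in B'$ is eligible with probability
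\begin{equation}
\label{eq:elig}
\int_\sigma^\infty e^{-(v-\kappa_b)}\prod_{a\in K(b)}e^{-v+\min(\kappa_a,v)}\,dv
\ \ge\ \frac\varepsilon k\exp\Big(\sum_{a\in K(b)}\min(\kappa_a,\sigma)\Big).
\end{equation}

Put $\tau=1/(50k)<\sigma$ and $H=\{a\notin W:\kappa_a\le\tau\}$. From~\eqref{eq:profile} and $|W|\ge Y_\tau$ we get $|H|\le\max\{0,n-kY_\tau\}$. The variable $kY_\tau$ has mean $ne^{-0.02}k/(k+1)\ge0.97n$ and variance at most $kn$. Chebyshev's inequality gives
\[
\Pr(|H|>0.04n)\le\frac{kn}{(0.01n)^2}\le0.01.
\]
By~\eqref{eq:spread}, the expected number of $H$-light variables is at most $0.30n$. Hence the expected number of variables in $B'$ that are not $H$-light is at least $(0.36-\varepsilon-0.30)n\ge0.05n$.

For such a variable $b$, the set $K(b)$ misses $W$, so at least $k/20$ of its elements have $\kappa_a>\tau$. The sum in~\eqref{eq:elig} is then at least $10^{-3}$. Using $e^x\ge1+x$, we obtain
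\begin{equation}
\label{eq:out}
\E\Eout\ge\frac\varepsilon k\big(\beta-\varepsilon n+10^{-3}\cdot0.05n\big)=\frac\varepsilon k(\beta+4\varepsilon n).
\end{equation}

\paragraph{Conclusion:} By~\eqref{eq:in}, \eqref{eq:out} and $\beta\le n$, the right side of~\eqref{eq:gain} is at least
\[
\frac\varepsilon k\Big(\beta\ln(1-\varepsilon^2)+4\varepsilon n\ln(1+\varepsilon)\Big)
\ge\frac{\varepsilon n}k(-2\varepsilon^2+3\varepsilon^2)=\frac{\varepsilon^3n}k.\qedhere
\]
\end{proof}

\begin{corollary}
\label{co:schoning}
If in addition $k\ge4/\delta_0$, then
\[
R_n(\varphi)\ge\Big(\frac k{2(k-1)}\Big)^ne^{\delta_0n/(2k)}\ge2^{-n}e^{(1+\delta_0/2)n/k}.
\]
\end{corollary}

\begin{proof}
We have $\ln\frac k{k-1}-\ln\frac{k+1}k=-\ln(1-k^{-2})\le2k^{-2}\le\delta_0/(2k)$. Also $\ln\frac k{k-1}\ge\frac1k$.
\end{proof}

\section{Conclusions and Future Work}

We extended the one-step correspondence between G\"odel gradients and local search to a guarantee for complete runs. On every satisfiable $k$-CNF, at most $n$ gradient steps raise the probability of holding a model from $P(\varphi)$ to at least $P(\varphi)^\gamma$, with $\gamma<1-1/k$. For uniform weights, a large learning rate is exponentially better than a small one in the worst case. For very wide clauses it also surpasses Sch\"oning's bound.

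The main open question is the best exponent for large learning rates. For uniform weights it lies between $1-\log_2(k+1)/k$ and $1-\log_2(1+1/k)$, which for $k=3$ is between $1/3$ and $0.585$. In particular, we do not know whether \bpg{} surpasses Sch\"oning's bound on 3-CNF.

\subsection{Limitations}

The constants in Theorem~\ref{th:beyond} are not optimized, and Corollary~\ref{co:schoning} is of asymptotic interest only. For practical clause widths and a unique model, our guarantee is weaker than Sch\"oning's. For non-uniform weights, we draw magnitudes independently of signs, which additive \gt{} noise does not do. Our results do not cover \gt{} with large fresh noise at every step, or truth values coupled through the parameters of a neural network.

\end{document}
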